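\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\mathsf{Var}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Slope of the Null QQ Plot Is One Minus\\ the Mean Absolute Correlation of the Top Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To read signals from the QQ plot of a large study, one must know what correlated noise does to the plot. Mean absolute correlation (MAC) has been used to bound this effect. We ask whether it also determines the effect. For normal statistics with an arbitrary correlation matrix, we show that the expected null plot, on the logarithmic scale, is obtained to leading order by integrating the following slope: one minus the expected MAC of the $k$ most significant variables. The proof rests on a positivity principle for arbitrary Gaussian vectors which, unlike Talagrand's principle for spin glasses, needs no perturbation of the model. We also find, up to an additive constant of 5 in every dimension, all expected null plots that are compatible with a given bound on the overall MAC. Correlations equal to 0 or 1 already produce all of them. The results are applied to the estimation of a signal proportion.
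\end{abstract}

\section{Introduction}

We study the QQ plot of $p$ correlated noise variables, which displays minus the logarithm of the $k$th smallest p-value against $\log(p/k)$. The plot is a standard summary of a genetic association study. It carries the same information as the exceedance counts from which \citet{MR06} built lower bounds for the proportion of signals. \citet{Jeng} extended those bounds to normal statistics with an arbitrary correlation matrix $\Sigma$, and measured dependence by the mean absolute correlation (MAC), the average of the $|\Sigma_{ij}|$. In that work MAC enters through an upper bound on a variance. This suggests two questions. Does MAC determine some feature of the null plot, rather than only bound it? And what can the plot look like when MAC is all that is known?

Existing results answer neither question. The effect of correlation on the empirical distribution at fixed thresholds is well understood \citep{Efron,AS,DR}, but fixed thresholds occupy a vanishing part of the logarithmic plot. In the tail, \citet{Wei} proved that the two-sided Simes test at level $\alpha$ has size at most $e\alpha$ for every $\Sigma$. Thus the plot lies below the diagonal up to an $O_P(1)$ term, but this does not say how far below, or in what shape. \citet{Kozbur} gave an anticoncentration bound for a single order statistic. \citet{Chatterjee} and \citet{DEZ} showed that a Gaussian field whose maximum is nearly as large as under independence has many almost orthogonal peaks. Closest to our work are two facts about spin glasses. The derivative of the free energy is determined by the mean covariance of two samples from the Gibbs measure \citep{ALR}, and the overlap of the samples is asymptotically nonnegative once a suitable perturbation is added to the model \citep{Talagrand,Panchenko}. Neither applies directly here. The top $k$ variables need not resemble a Gibbs sample at any temperature, and a perturbation can change which variables are on top.

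In this paper, we show that MAC determines the plot if it is evaluated on the right variables. Let $P_{(k)}$ be the $k$th smallest two-sided p-value, and let $\bar\rho_j$ be the MAC of the $j$ most significant variables. Our main result is
\[
E\{-\log P_{(k)}\}=\sum_{j=k}^p\frac{1-E\bar\rho_j}{j}+o(\log p),
\]
uniformly over all $k$ and all correlation matrices. Integration by parts gives such a formula with signed correlations. The absolute values require a positivity principle without perturbation, which we prove for every Gaussian vector. We then answer the second question. A bound $\rho$ on the overall MAC keeps the plot on the diagonal up to height $\log(1/\rho)$. Beyond that height the slope lies between 0 and 1, and there is no other constraint.

Section \ref{sec:method} states these results and applies them to the signal proportion. Section \ref{sec:examples} works through several dependence structures, and Section \ref{sec:conclusion} discusses limitations. All proofs are in the Appendix.

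\section{Method and Theory}\label{sec:method}

Let $W=(W_1,\ldots,W_p)\sim N_p(0,\Sigma)$, where $p\ge2$ and $\Sigma$ is a possibly singular correlation matrix. Its MAC is $\bar\rho_\Sigma=p^{-2}\sum_{i,j}|\Sigma_{ij}|$. Let $T_1\ge\cdots\ge T_p$ be the ordered values of the $|W_j|$, with ties broken by index. With $\bar\Phi=1-\Phi$, put
\[
h(t)=-\log\{2\bar\Phi(t)\},\qquad q_k=E\,h(T_k)=E\{-\log P_{(k)}\}.
\]
The expected null plot is the graph of $q_k$ against $\log(p/k)$. The Gaussian Poincar\'e inequality gives $\Var\,h(T_k)=O(\log p)$, so each plotted point is close to its mean on the scale $\log p$. Throughout, $C$ stands for absolute constants, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\subsection{Effect of MAC dependence on the slope}

Let $S_k$ be the random set of indices of the $k$ largest $|W_j|$. Define
\[
\bar\rho_k=\frac1{k^2}\sum_{i,j\in S_k}|\Sigma_{ij}|,\qquad
\tilde\rho_k=\frac1{k^2}\sum_{i,j\in S_k}\sgn(W_iW_j)\,\Sigma_{ij}.
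\]
Then $0\le\tilde\rho_k\le\bar\rho_k\le1$ and $\bar\rho_p=\bar\rho_\Sigma$.

\begin{theorem}\label{thm:slope}
There is a sequence $\epsilon_p\to0$ such that, for every correlation matrix $\Sigma$ and every $1\le k\le p$,
\begin{equation}\label{eq:main}
\Big|q_k-\sum_{j=k}^p\frac{1-E\bar\rho_j}{j}\Big|\le\epsilon_p\log p .
\end{equation}
Moreover,
\begin{equation}\label{eq:signed}
\Big|q_k-\sum_{j=k}^p\frac{1-E\tilde\rho_j}{j}\Big|\le\tfrac12\log\log p+C .
\end{equation}
\end{theorem}

The horizontal distance between ranks $j$ and $j+1$ is about $1/j$. So (\ref{eq:main}) says, in integrated form, that the slope at rank $j$ is $1-E\bar\rho_j$. In particular, the expected plot stays within $o(\log p)$ of the diagonal if and only if $\sum_jE\bar\rho_j/j=o(\log p)$. For $k=1$, the theorem identifies the effective number of tests $e^{q_1}$ as $p^{1-r+o(1)}$, where $r$ is the average of the $E\bar\rho_j$ with weights proportional to $1/j$.

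To pass from (\ref{eq:signed}) to (\ref{eq:main}), we must show that the signs of two top variables rarely disagree with a sizable correlation between them. This comes from the next theorem.

\begin{theorem}\label{thm:pos}
Let $(V_1,\ldots,V_n)$ be Gaussian with arbitrary means and with covariance matrix $\Gamma$, where $\Gamma_{ii}\le1$. Let $\psi:\mathbb R\to(0,\infty)$ be convex and continuously differentiable, with $\psi(-\infty)=0$ and $0<\psi'\le\beta\psi$. For a constant $\kappa>0$, define $\tau$ and $w_1,\ldots,w_n$ by
\[
\sum_{i=1}^n\psi(V_i-\tau)=\kappa,\qquad w_i=\frac{\psi'(V_i-\tau)}{\beta\kappa}.
\]
If $0<\epsilon\le1/2$ and $\beta\ge\epsilon^{-3\lceil\epsilon^{-4}\rceil}$, then
\[
E\sum_{i,j}w_iw_j(\Gamma_{ij})_-\le7\epsilon .
\]
\end{theorem}

For $\psi(x)=e^{\beta x}$, the $w_i$ are the Gibbs weights $e^{\beta V_i}/\sum_je^{\beta V_j}$. Hence two Gibbs samples have asymptotically nonnegative covariance as $\beta\to\infty$, uniformly over all Gaussian models. This covers, for example, the overlap in the unperturbed pure 3-spin model at any fixed temperature, where $\beta$ grows as the square root of the number of spins. The principle of \citet{Talagrand}, as extended by \citet{Panchenko}, relies on the Ghirlanda--Guerra identities, which the perturbation serves to enforce. We do not use these identities, and we know of no earlier general result without perturbation. For Theorem \ref{thm:slope} we take $\psi$ linear on $(0,\infty)$, so that all variables above the threshold $\tau$ have the same weight.

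\subsection{The family of null plots at a given MAC level}

For an integer $1\le m\le p$, let $\mathcal Q_m$ be the set of $b\in\mathbb R^p$ such that
\[
0\le b_k-b_{k+1}\le\log\frac{k+1}{k}\quad(1\le k<p),\qquad b_k=\log\frac pk\quad(m\le k\le p).
\]
These are the curves that follow the diagonal up to height $\log(p/m)$ and then have slope in $[0,1]$. The choice $m=p$ places no restriction on $\Sigma$ below.

\begin{theorem}\label{thm:shape}
\begin{enumerate}[(a)]
\item If $\bar\rho_\Sigma\le m/p$, then $\max_k|q_k-b_k|\le5$ for some $b\in\mathcal Q_m$.
\item For every $b\in\mathcal Q_m$, there is a correlation matrix with entries in $\{0,1\}$ such that $\bar\rho_\Sigma\le m/p$ and $\max_k|q_k-b_k|\le3$.
\end{enumerate}
\end{theorem}

The constants do not depend on $p$. A null plot need not be concave, since it can flatten and then resume slope one many times. However, once it has fallen below the diagonal, it cannot regain more than a constant of the lost height. The theorem also shows that the expected plot of any Gaussian vector is matched within 8, at all ranks, by independent groups of identical variables.

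\subsection{An application to the signal proportion}

Consider the model of \citet{Jeng}, in which $Z_j=W_j+A\cdot1\{j\in I_1\}$ with $A>0$. Let $s=|I_1|$, $\pi=s/p$ and $\bar F_p(t)=p^{-1}\sum_j1\{|Z_j|>t\}$. Since noise does not produce slopes above one, a steep stretch is evidence of signals even when it lies below the diagonal. Write $z_x=h^{-1}(x)$ and, for fixed $\alpha\in(0,1)$, define
\[
\hat\pi=\max_{0\le x<y}\big\{\bar F_p(z_y)-\alpha^{-1}y^2(y+1)e^{x-y}\bar F_p(z_x)\big\}_+ ,
\]
where $x$ and $y$ are integers. The estimator does not use $\Sigma$. Normalizing by an observed count at a lower threshold is the idea behind the conditionalized Bonferroni procedure of \citet{EPG}.

\begin{theorem}\label{thm:est}
\begin{enumerate}[(a)]
\item For every $\Sigma$, $A$ and $I_1$, we have $P(\hat\pi\le\pi)\ge1-\alpha$.
\item If $s\ge1$ and $A-\sqrt{2q_s}\to\infty$, then $P(\hat\pi>(1-\epsilon)\pi)\to1$ for every $\epsilon>0$.
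\item Suppose that $s\ge1$ and $A-\sqrt{2q_s}\to-\infty$. Then one can append to $W$ independent blocks of $s$ identical standard normal variables, $o(p)$ variables in all, with the following two properties. The exceedance counts change by a factor $1+o_P(1)$, uniformly in the threshold. Adding $A$ to one uniformly chosen appended block changes the joint law by $o(1)$ in total variation.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:slope}, the critical intensity satisfies
\[
A^2=2\sum_{j=s}^p\frac{1-E\bar\rho_j}{j}+o(\log p),
\]
which shows how sparsity and MAC act together. For strong dependence, Theorem 2.3 of \citet{Jeng} requires at least $A-\bar\Phi^{-1}(\pi/\sqrt{\log p})\to\infty$. This implies the condition in (b), because $q_s\le\log(1/\pi)+1$. Part (c) shows that, below the critical intensity, a negligible change in the null counts can hide the signals from every method. For a particular known $\Sigma$, higher criticism or factor adjustment \citep{BJ} may still succeed with weaker signals.

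\section{Examples}\label{sec:examples}

The following examples are analytic. The first three structures are among those simulated by \citet{Jeng}.

\begin{enumerate}[(a)]
\item {\bf Autoregressive}. If $\Sigma_{ij}=r^{|i-j|}$ with $0<r<1$ fixed, the row sums are bounded. Hence $\bar\rho_j=O(1/j)$, and the plot follows the diagonal.

\item {\bf Equal correlation}. If $\Sigma_{ij}=r\ge0$ for $i\ne j$, then $\bar\rho_j=r+(1-r)/j$, and the slope is $1-r$. More generally, if $r_1\le|\Sigma_{ij}|\le r_2$ for $i\neq j$, then (\ref{eq:main}) gives
\[
(1-r_2)\log(p/k)-o(\log p)\le q_k\le(1-r_1)\log(p/k)+o(\log p),
\]
whatever the signs of the correlations.

\item {\bf Block correlation}. With five equal blocks and correlation $1/2$ inside each, $\bar\rho_\Sigma\to0.1$. Removing the five common factors moves each $T_k$ by $O_P(1)$, so the slope is $1/2$. By (\ref{eq:main}), the weighted average of the $E\bar\rho_j$ tends to $1/2$, five times the overall MAC.

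\item {\bf One MAC level, three plots}. Consider two independent groups of $p/2$ identical variables; equal correlation $1/2$; and one group of $\lfloor p/\sqrt2\rfloor$ identical variables with all others independent. In each case $\bar\rho_\Sigma\to1/2$. By (b) and by (\ref{eq:blocks}) below, the slopes are $0$, $1/2$ and $1$. For $\pi=p^{-\gamma}$, the critical intensities are $O(1)$, $\sqrt{\gamma\log p}$ and $\sqrt{2\gamma\log p}$ to leading order.
\end{enumerate}

\section{Conclusion and Discussion}\label{sec:conclusion}

A bound on the overall MAC guarantees an initial diagonal stretch of the null QQ plot and nothing more. The MAC of the top variables determines the whole plot to leading order.

There are some limitations. The slope formula involves $E\bar\rho_j$, and we do not claim it for the realized $\bar\rho_j$. Our proof gives a very slowly decreasing $\epsilon_p$, and the optimal rates in Theorems \ref{thm:slope} and \ref{thm:pos} remain open. The constants in $\hat\pi$ were chosen for a short proof, and we have not studied its finite-sample power. Finally, all the arguments use joint normality.

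\appendix
\section*{Appendix}
\setcounter{section}{1}

Write $W_j=\ip{v_j}{\xi}$, where the $v_j$ are unit vectors and $\xi$ is a standard normal vector. For $t\ge0$, let
\[
N(t)=\sum_j1\{|W_j|>t\},\qquad M(t)=\frac{\sum_j(|W_j|-t)_+}{N(t)}=\int_t^\infty\frac{N(t')}{N(t)}\,dt',
\]
with $0/0=0$. The standard bounds on Mills' ratio give
\begin{equation}\label{eq:mills}
0\le h'(t)-t=\int_t^\infty\frac{\bar\Phi(t')}{\bar\Phi(t)}\,dt'\le\min(1,1/t).
\end{equation}
Markov's inequality gives $P(h(T_k)>x)=P(N(z_x)\ge k)\le(p/k)e^{-x}$, and so
\begin{equation}\label{eq:markov}
q_k\le\log(p/k)+1 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:slope}}

We use Theorem \ref{thm:pos} and the following lemma, which are proved separately below.

\begin{lemma}\label{lem:ratio}
For every $\Sigma$, all $0\le t\le t'$ and all $1\le j\le k\le p$,
\begin{align}
E\{N(t')/N(t)\}&\le P(T_1>t)\,\bar\Phi(t')/\bar\Phi(t),\label{eq:ratio}\\
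q_j-q_k&\le\log(k/j)+2.\label{eq:spacing}
\end{align}
\end{lemma}

By (\ref{eq:mills}) and (\ref{eq:ratio}),
\begin{equation}\label{eq:excess}
EM(t)\le\{h'(t)-t\}P(T_1>t)\le1/t .
\end{equation}

\medskip\noindent{\it Step 1: the signed formula.}
If variable $i$ has rank $j$, put $u_j=\sgn(W_i)v_i$, so that $T_j=\ip{u_j}{\xi}$. Let $\bar u_j=(u_1+\cdots+u_j)/j$ and $\bar u_0=0$. Then $\tilde\rho_j=|\bar u_j|^2$. Define
\[
d_j=1-\tilde\rho_j\in[0,1],\qquad c_j=\ip{\bar u_j-\bar u_{j-1}}{u_j}=\frac{1-\ip{\bar u_{j-1}}{u_j}}{j}\ge0 .
\]
Since $j^2d_j=\sum_{i,i'\le j}(1-\ip{u_i}{u_{i'}})$, we have $j^2d_j-(j-1)^2d_{j-1}=2j(j-1)c_j$ for $j\ge2$. That is,
\[
2c_j=d_j-d_{j-1}+\frac{d_j}{j-1}+\frac{d_{j-1}}{j}.
\]
As $|d_j-d_{j-1}|\le4/j$, this gives $c_j-d_j/j=(d_j-d_{j-1})/2+O(j^{-2})$. Hence, for every set $R$ of consecutive ranks,
\begin{equation}\label{eq:compare}
\Big|\sum_{j\in R}c_j-\sum_{j\in R}d_j/j\Big|\le C .
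\end{equation}

Put $T_{p+1}=0$. For a continuous piecewise linear function $G$, consider the vector field
\begin{equation}\label{eq:field}
U(\xi)=\sum_{j=k}^p\bar u_j\{G(T_j)-G(T_{j+1})\}.
\end{equation}
The vector $\bar u_j$ is bounded, and it is locally constant wherever $T_j>T_{j+1}$. So $U$ is continuous and piecewise affine, hence Lipschitz. Gaussian integration by parts gives $E\ip U\xi=E\dv U$.

Take $G(t)=t$. For $T_{j+1}\le t<T_j$, we have $\ip{\bar u_j}{\xi}=t+M(t)$. Also $\nabla T_j=u_j$ almost everywhere. Summation by parts in $\dv U$ now yields the exact identity
\begin{equation}\label{eq:exact}
E\Big\{\frac{T_k^2}{2}+\int_0^{T_k}M(t)\,dt\Big\}=E\Big\{\ip{\bar u_{k-1}}{u_k}+\sum_{j=k}^pc_j\Big\}.
\end{equation}
By (\ref{eq:mills}) and (\ref{eq:excess}), both $E\int_0^{T_k}M(t)\,dt$ and $q_k-ET_k^2/2$ lie between $0$ and
\[
E\{h(T_1)-T_1^2/2\}\le1+\tfrac12E\log(1+T_1^2)\le1+\tfrac12\log(3+2\log p).
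\]
The last step uses Jensen's inequality, $ET_1^2\le2q_1$ and (\ref{eq:markov}). Together with (\ref{eq:compare}) and (\ref{eq:exact}), this proves (\ref{eq:signed}).

It remains to show that $E\sum_jD_j/j=o(\log p)$ uniformly in $\Sigma$, where
\[
D_j=\bar\rho_j-\tilde\rho_j=\frac2{j^2}\sum_{i,i'\le j}\ip{u_i}{u_{i'}}_-\in[0,d_j].
\]

\medskip\noindent{\it Step 2: crowded cells.}
Fix $L\ge1$, let $p\ge3$, and put $\eta=(\log p)^{-1/2}$ and $\mathcal A=\{T_1\le2/\eta\}$. Since $P(\mathcal A^c)\le1/p$, the event $\mathcal A^c$ contributes $o(1)$. Let $V=(W,-W)$. Extend $N$ to all real $t$ by $N(t)=\#\{i\le 2p:V_i>t\}$, and put $\Lambda_l=\log\{1+N(l\eta)\}$ for integers $l$. For $l\ge0$, cell $l$ consists of the ranks
\[
R_l=\{j:l\eta<T_j\le(l+1)\eta\}.
\]
Call cell $l$ \emph{crowded} if $l=0$ or $\Lambda_{l-i}-\Lambda_{l+1}>Li$ for some integer $i\ge1$. Call it \emph{nearly crowded} if $l=0$ or $\Lambda_{l-i-1}-\Lambda_{l+2}>Li$ for some integer $i\ge1$. A crowded cell is nearly crowded.

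At most $1+4\log(2p+1)/L$ cells are nearly crowded. To see this, take any finite collection of such cells with $l\ge1$. Choose the largest $l$ and a corresponding $i$, discard the cells $l-i-2,\ldots,l$, and repeat. Each step discards at most $4i$ cells, and $\Lambda$ decreases by more than $Li$ over $[l-i-1,l+2]$. These intervals have disjoint interiors, and the total decrease of $\Lambda$ is at most $\log(2p+1)$.

Fix $l$, and let $\mathcal B$ be the set of $\xi\in\mathcal A$ for which cell $l$ is crowded. Put $\chi(\xi)=\{1-\mathrm{dist}(\xi,\mathcal B)/\eta\}_+$, with $\chi=0$ if $\mathcal B$ is empty. Each $V_i$ is 1-Lipschitz in $\xi$. Therefore, wherever $\chi>0$, cell $l$ is nearly crowded and $T_1\le2/\eta+\eta$. Use (\ref{eq:field}) with $k=1$ and $G(t)=\min\{(t-l\eta)_+,\eta\}$. Then
\[
|U|\le\eta,\qquad\ip U\xi\le\eta T_1,\qquad\dv U=\sum_{j\in R_l}c_j\ge0 .
\]
Since $|\nabla\chi|\le\eta^{-1}1\{\chi>0\}$ almost everywhere,
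\[
E\Big(1_{\mathcal B}\sum_{j\in R_l}c_j\Big)\le E(\chi\dv U)=E\{\chi\ip U\xi-\ip{\nabla\chi}{U}\}\le4P(l\text{ is nearly crowded}).
\]
We apply (\ref{eq:compare}) and $D_j\le d_j$, and sum over $l$, to obtain
\begin{equation}\label{eq:crowded}
E\Big(1_{\mathcal A}\sum_{l\text{ crowded}}\ \sum_{j\in R_l}D_j/j\Big)\le C(1+L^{-1}\log p).
\end{equation}

\medskip\noindent{\it Step 3: the remaining cells.}
Let $\beta=2L/\eta$. Let $\psi(x)=e^{\beta x}$ for $x\le0$ and $\psi(x)=1+\beta x$ for $x>0$. This function satisfies the conditions of Theorem \ref{thm:pos}. With $\Gamma$ the covariance matrix of $V$, define
\begin{gather*}
\omega_i(t)=\min\{1,e^{\beta(V_i-t)}\},\qquad\Omega(t)=\sum_i\omega_i(t),\qquad\kappa(t)=\sum_i\psi(V_i-t),\\
\vartheta(t)=\frac{\Omega(t)}{\kappa(t)},\qquad\nu(t)=\frac1{\Omega(t)^2}\sum_{i,i'}\omega_i(t)\omega_{i'}(t)(\Gamma_{ii'})_-\le1 .
\end{gather*}
If $\tau$ solves $\kappa(\tau)=\kappa_0$ for a constant $\kappa_0$, Theorem \ref{thm:pos} gives $E\{\vartheta(\tau)^2\nu(\tau)\}=o(1)$ as $p\to\infty$, uniformly in $\kappa_0$ and $\Sigma$. For large $p$, on $\mathcal A$ we have $1\le\kappa(t)\le p^2$ for $0\le t\le T_1$. Integrate over $\log\kappa_0\in[0,2\log p]$, and change variables by $(\log\kappa)'=-\beta\vartheta$. This gives
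\[
E\Big(1_{\mathcal A}\int_0^{T_1}\vartheta^3\nu\,dt\Big)=o(\beta^{-1}\log p)=o(1/\eta).
\]
For $t\ge0$, we have $\kappa=\Omega+\beta NM$ and $N\le\Omega$, so $\vartheta\ge1/(1+\beta M)$. By (\ref{eq:excess}), $P(\vartheta(t)<\epsilon)\le2\epsilon\beta/t$ for $\epsilon\le1/2$. Thus
\[
\eta\,E\Big(1_{\mathcal A}\int_0^{T_1}\nu\,dt\Big)\le\epsilon^{-3}o(1)+\int_0^2\min(1,4\epsilon L/x)\,dx .
\]
Letting $p\to\infty$ and then $\epsilon\to0$ shows that
\begin{equation}\label{eq:nu}
E\Big(1_{\mathcal A}\int_0^{T_1}\nu\,dt\Big)=o(1/\eta).
\end{equation}

Now let cell $l$ be nonempty and not crowded. Then $l\ge1$ and $l\eta<T_1$. The smallest rank in $R_l$ is $j_0=1+N((l+1)\eta)$, and $N((l-i)\eta)\le e^{Li}j_0$ for all $i\ge1$. In particular, $\sum_{j\in R_l}1/j\le1+L$. For $t\in[(l-1)\eta,l\eta]$,
\[
\Omega(t)\le N((l-1)\eta)+\sum_{i\ge2}N((l-i)\eta)\,e^{-2L(i-2)}\le3e^{2L}j_0 .
\]
For $j\in R_l$, the $j$ largest coordinates of $V$ all have $\omega_i(t)=1$. Hence $D_j\le2\{\Omega(t)/j\}^2\nu(t)\le18e^{4L}\nu(t)$. Averaging over $t$ gives
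\[
\sum_{j\in R_l}\frac{D_j}{j}\le\frac{18(1+L)e^{4L}}{\eta}\int_{(l-1)\eta}^{l\eta}\nu(t)\,dt .
\]
By (\ref{eq:nu}), the expected total contribution of these cells on $\mathcal A$ is $o(\eta^{-2})=o(\log p)$. With (\ref{eq:crowded}), we conclude that
\[
\limsup_{p\to\infty}\ \sup_\Sigma\ \frac1{\log p}\,E\sum_{j=1}^p\frac{D_j}{j}\le\frac CL .
\]
Since $L$ is arbitrary, (\ref{eq:main}) follows.

\subsection{Proof of Lemma \ref{lem:ratio}}

Write $W=Y+W_i\Sigma_{\cdot i}$, where $Y$ is centered Gaussian and independent of $W_i$. For a symmetric convex set $K$, the function $w\mapsto P(Y+w\Sigma_{\cdot i}\in K)$ is even and log-concave \citep{Prekopa}, hence nonincreasing in $|w|$. This form of Anderson's inequality is also the starting point of \citet{Sidak} and \citet{Wei}.

Let $N^*(t)=\#\{j:|W_j|\ge t\}$, which equals $N(t)$ almost surely for fixed $t$. For $0<\lambda<1$,
\[
\lambda^{N^*(t)}=\prod_j\big[\lambda+(1-\lambda)1\{|W_j|<t\}\big]
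\]
is a convex combination of indicators of symmetric convex sets. Therefore $f_i(t,w)=E(\lambda^{N^*(t)}\mid W_i=w)$, defined through the decomposition above, is even in $w$ and nonincreasing in $|w|$. It follows that $E\{f_i(t,W_i)\mid|W_i|>t'\}$ is nonincreasing in $t'$. Summing over $i$ gives
\[
E\{N(t')\lambda^{N(t)}\}/\bar\Phi(t')\le E\{N(t)\lambda^{N(t)}\}/\bar\Phi(t).
\]
Integration against $d\lambda/\lambda$ on $(0,1)$ proves (\ref{eq:ratio}).

For (\ref{eq:spacing}), we may assume $k\ge2$. Suppose that $h(T_j)-h(T_k)>d\ge0$. Then at least $j$ indices $i$ have $|W_i|=z_{x+d}$ for some $x>0$ with $N^*(z_x)\le k-1$. Each $h(|W_i|)$ is standard exponential, so
\begin{align*}
jP\{h(T_j)-h(T_k)>d\}&\le\lambda^{1-k}\sum_i\int_0^\infty e^{-x-d}f_i(z_x,z_{x+d})\,dx\\
&\le\lambda^{1-k}e^{-d}\sum_i\int_0^\infty e^{-x}f_i(z_x,z_x)\,dx\\
&=\lambda^{1-k}e^{-d}E\sum_i\lambda^{N^*(T_i)}\le\frac{\lambda^{1-k}e^{-d}}{1-\lambda},
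\end{align*}
because $N^*(T_i)\ge i$. For $\lambda=1-1/k$, the right side is at most $ke^{1-d}$. Integrating $\min\{1,(k/j)e^{1-d}\}$ over $d\ge0$ gives (\ref{eq:spacing}).

\subsection{Proof of Theorem \ref{thm:pos}}

We reveal the Gaussian vector along a Brownian path and condition on a sampled index, which gives the path the drift of \citet{Follmer}; see also \citet{Lehec}. We then choose a time interval on which the drift barely changes, a device familiar from stochastic localization \citep{Eldan}.

\medskip\noindent{\it Step 1: the drift.}
Write $V_i=a_i+\ip{v_i}{B_1}$, where $|v_i|\le1$, $\ip{v_i}{v_j}=\Gamma_{ij}$, and $B$ is a standard Brownian motion in $\mathbb R^n$. Define $F(x)$ and $\mu_i(x)$ by
\[
\mu_i(x)=\psi(a_i+\ip{v_i}{x}-F(x))/\kappa,\qquad\sum_i\mu_i(x)=1 .
\]
Then $\tau=F(B_1)$, $w_i\le\mu_i(B_1)$ and $\vartheta:=\sum_iw_i\le1$. The epigraph of $F$ is the convex set $\{(x,y):\sum_i\psi(a_i+\ip{v_i}x-y)\le\kappa\}$, so $F$ is convex. By implicit differentiation, $\nabla F$ is a convex combination of the $v_i$, so $F$ is 1-Lipschitz. At $B_1$ we have
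\[
\nabla F=\bar v:=\vartheta^{-1}\sum_iw_iv_i,\qquad\nabla\mu_i=\beta w_i(v_i-\bar v).
\]
The same calculation shows that $|\nabla\log\mu_i|\le2\beta$ everywhere.

Given $B$, draw an index $J$ with probabilities $\mu_i(B_1)$. Let $\mathcal G_t$ be generated by $J$ and the path up to time $t$, and put
\[
m_t=\beta^{-1}E\{\nabla\log\mu_J(B_1)\mid\mathcal G_t\}.
\]
This is a martingale with $|m_t|\le2$. Given $J=i$, the law of $B$ has density proportional to $\mu_i(B_1)$ with respect to Wiener measure. By Girsanov's theorem, its drift at $B_t=x$ is $\nabla_x\log E\{\mu_i(B_1)\mid B_t=x\}$, which equals $\beta m_t$. Hence
\begin{equation}\label{eq:bm}
B_t-\beta\int_0^tm_u\,du\quad\text{is a $(\mathcal G_t)$-Brownian motion on $[0,1]$.}
\end{equation}

Consider the times $1-\epsilon^{6l}$, $l=0,\ldots,\lceil\epsilon^{-4}\rceil$. The martingale increments are orthogonal and $E|m_1|^2\le4$. So two consecutive times $r<r'$ satisfy $E|m_{r'}-m_r|^2\le4\epsilon^4$. With $\eta=1-r'$, we have
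\begin{equation}\label{eq:times}
\beta^2\eta\ge1,\qquad r'-r\ge\frac{\eta}{2\epsilon^6},\qquad E|m_{r'}-m_t|\le2\epsilon^2\quad(r\le t\le r').
\end{equation}

\medskip\noindent{\it Step 2: a projection.}
Let $\ell=5\beta\eta/\epsilon^2$, and define
\begin{align*}
K&=\{y:F(x)\ge F(B_{r'})+\ip y{x-B_{r'}}-\ell\text{ for all }x\},\\
K'&=\{\lambda y:y\in K,\ 0\le\lambda\le1/\epsilon\}.
\end{align*}
The set $K$ is closed and convex, contains $\nabla F(B_{r'})$, and lies in the unit ball. So $K'$ is compact and convex. Let $g_i$ be the Euclidean projection of $-v_i$ onto $K'$. It is a function of $B_{r'}$, and $\ip{v_i+g_i}{y'-g_i}\ge0$ for all $y'\in K'$. Taking in turn $y'=0$, $y'=y/\epsilon$ and $y'=g_j$, and symmetrizing in the last case, we get
\begin{gather}
|g_i|\le1,\qquad\ip{v_i}{g_i}\le0,\label{eq:p1}\\
\ip{v_i+g_i}{y}\ge\epsilon(|g_i|^2-|g_i|)\ge-\epsilon/4\qquad(y\in K),\label{eq:p2}\\
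|g_i-g_j|^2\le-\ip{g_i-g_j}{v_i-v_j}.\label{eq:p3}
\end{gather}

\medskip\noindent{\it Step 3: the projections nearly coincide.}
Let $\Delta=\beta\int_r^{r'}m_t\,dt$. By (\ref{eq:bm}), both $B_{r'}$ and $B_{r'}-\Delta$ have conditional law $N(B_r,(r'-r)I)$ given $B_r$. Under this law $F$ has variance at most $r'-r$, by the Poincar\'e inequality. Therefore
\[
E|F(B_{r'}-\Delta)-F(B_{r'})|\le2\sqrt{r'-r}.
\]
Taking $x=B_{r'}-\Delta$ in the definition of $K$ shows that $-\ip y\Delta\le\ell+|F(B_{r'}-\Delta)-F(B_{r'})|$ for all $y\in K$. Since $g_J\in K'$, we obtain $-E\ip{g_J}\Delta\le(\ell+2\sqrt{r'-r})/\epsilon$. By (\ref{eq:times}) and $|g_J|\le1$,
\[
-E\ip{g_J}{m_{r'}}\le\frac{\ell+2\sqrt{r'-r}}{\epsilon\beta(r'-r)}+2\epsilon^2\le10\epsilon^3+2\sqrt2\,\epsilon^2+2\epsilon^2\le10\epsilon^2 .
\]
Because $g_J$ is $\mathcal G_{r'}$-measurable,
\[
E\ip{g_J}{m_{r'}}=E\ip{g_J}{m_1}=E\sum_iw_i\ip{g_i}{v_i-\bar v}.
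\]
By (\ref{eq:p3}) and $0<\vartheta\le1$,
\[
0\le\sum_{i,j}w_iw_j|g_i-g_j|^2\le-2\vartheta\sum_iw_i\ip{g_i}{v_i-\bar v}\le-2\sum_iw_i\ip{g_i}{v_i-\bar v}.
\]
The last three displays and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:close}
E\sum_{i,j}w_iw_j|g_i-g_j|\le\sqrt{20}\,\epsilon .
\end{equation}

\medskip\noindent{\it Step 4: weighted averages belong to $K$.}
For a nonempty index set $S$, put $w(S)=\sum_{j\in S}w_j$ and $y_S=\sum_{j\in S}w_jv_j/w(S)$. Since $\psi$ is convex and positive, for every $x$,
\[
1\ge\sum_{j\in S}\mu_j(x)\ge\beta w(S)\{\ip{y_S}{x-B_1}-F(x)+F(B_1)\}.
\]
Convexity of $F$ gives $F(B_1)\ge F(B_{r'})+\ip{\nabla F(B_{r'})}{B_1-B_{r'}}$. It follows that, for all $S$ and $x$,
\[
F(x)\ge F(B_{r'})+\ip{y_S}{x-B_{r'}}-\Xi/w(S),
\]
where
\[
\Xi=\frac1\beta+|\ip{\nabla F(B_{r'})}{B_1-B_{r'}}|+\sum_j\mu_j(B_1)\,|\ip{v_j}{B_1-B_{r'}}| .
\]
The second term has mean at most $\sqrt\eta$. The third has mean $E|\ip{v_J}{B_1-B_{r'}}|\le\sqrt\eta+2\beta\eta$, by (\ref{eq:bm}). As $\beta^2\eta\ge1$, we get $E\Xi\le5\beta\eta=\epsilon^2\ell$. So the event $\{\Xi\le\epsilon\ell\}$ has probability at least $1-\epsilon$. On this event, $y_S\in K$ for every $S$ with $w(S)\ge\epsilon$.

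\medskip\noindent{\it Step 5: conclusion.}
On the event of Step 4, fix $i$ and let $S=\{j:\Gamma_{ij}<0\}$. If $w(S)<\epsilon$, then $\sum_jw_j(\Gamma_{ij})_-\le\epsilon$. Otherwise, (\ref{eq:p2}) and then (\ref{eq:p1}) give
\[
\sum_jw_j(\Gamma_{ij})_-=-w(S)\ip{v_i}{y_S}\le\frac\epsilon4+\sum_{j\in S}w_j\ip{g_i}{v_j}\le\frac\epsilon4+\sum_jw_j|g_i-g_j| .
\]
Multiply by $w_i$ and sum over $i$. Off the event, bound the double sum by one. By (\ref{eq:close}), its expectation is at most $2\epsilon+\sqrt{20}\,\epsilon\le7\epsilon$.

\subsection{Proof of Theorem \ref{thm:shape}}

Suppose that, for all $x\ge0$, we have $\{h(T_k)>x\}=\{Y_x\ge k\}$, where $Y_x\ge0$ has mean $He^{-x}$ and variance at most $kHe^{-x}$, and $H\ge k$. Then
\begin{equation}\label{eq:moments}
\log(H/k)-3\le q_k\le\log(H/k)+1 .
\end{equation}
The upper bound follows as in (\ref{eq:markov}). For the lower bound, let $x_0=\log\{H/(2k)\}$. Chebyshev's inequality gives $P(Y_x<k)\le2e^{x-x_0}$ for $0\le x\le x_0$, so $q_k\ge x_0-2$.

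(a) Gebelein's inequality states that $|\mathsf{Cov}(f(W_i),f(W_j))|\le|\Sigma_{ij}|\Var f(W_1)$ for square-integrable $f$ \citep{Gebelein}. Thus $\Var N(z_x)\le mpe^{-x}$, and (\ref{eq:moments}) holds with $H=p$ for $k\ge m$. Put $f_k=q_k+\log k$ and
\[
b_k=\min\Big\{\log p,\ 3+\max_{j\le k}f_j\Big\}-\log k .
\]
Then $b_k+\log k$ is nondecreasing, and it equals $\log p$ for $k\ge m$. Since $q_k$ is nonincreasing, so is $\max_{j\le k}f_j-\log k$, and hence so is $b_k$. Therefore $b\in\mathcal Q_m$. Finally, (\ref{eq:markov}) gives $b_k\ge q_k-1$, and (\ref{eq:spacing}) gives $b_k\le q_k+5$.

(b) Consider independent groups of identical variables, with sizes $n_1,n_2,\ldots$ and common values $\zeta_1,\zeta_2,\ldots$. Applying (\ref{eq:moments}) with $Y_x=\sum_i\min(n_i,k)1\{|\zeta_i|>z_x\}$ gives
\begin{equation}\label{eq:blocks}
-3\le q_k-\log(H_k/k)\le1,\qquad H_k=\sum_i\min(n_i,k).
\end{equation}
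It remains to choose the sizes. Let $G_k=ke^{b_k}$. Then $G_k$ is nondecreasing, $G_k/k$ is nonincreasing, $k\le G_k\le p$, and $G_m=p$. Put $G_0^*=0$ and
\[
G_j^*=\min\Big\{p,\ \min_kG_k(1+j/k)\Big\},\qquad1\le j\le p .
\]
This sequence is nondecreasing and concave, and $G_j\le G^*_j\le2G_j$. Define
\[
H_k=\min\Big\{p,\ \sum_{j=1}^k\lceil G^*_j-G^*_{j-1}\rceil\Big\}.
\]
Then $G_k\le H_k\le2G_k+k\le3G_k$. The increments $H_k-H_{k-1}$ are nonincreasing nonnegative integers, sum to $p$, and vanish for $k>m$. Choose the groups so that exactly $H_k-H_{k-1}$ of them have size at least $k$. Then $\sum_i\min(n_i,k)=H_k$, and $\bar\rho_\Sigma=\sum_in_i^2/p^2\le m/p$. By (\ref{eq:blocks}), $-3\le q_k-b_k\le1+\log3$.

\subsection{Proof of Theorem \ref{thm:est}}

(a) Let $N_0$ count the exceedances among the noise variables. Apply (\ref{eq:ratio}) to these variables, and use Markov's inequality. Since $\sum_{y\ge1}y/\{y^2(y+1)\}=1$, with probability at least $1-\alpha$ we have
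\[
N_0(z_y)\le\alpha^{-1}y^2(y+1)e^{x-y}N_0(z_x)\qquad\text{for all integers }0\le x<y .
\]
As $N_0\le p\bar F_p\le N_0+s$, this implies $\hat\pi\le\pi$.

For (b) and (c), note that $T_s$ is 1-Lipschitz in $\xi$, so $\Var T_s\le1$. By (\ref{eq:mills}), $t^2/2\le h(t)\le t^2/2+t$. Hence $ET_s\le\sqrt{2q_s}\le ET_s+1$, and $T_s=\sqrt{2q_s}+O_P(1)$. Let $D=|A-\sqrt{2q_s}|\to\infty$, and let $t'<t''$ trisect the interval between $A$ and $\sqrt{2q_s}$. Put $x=\lceil h(t')\rceil$ and $y=\lfloor h(t'')\rfloor$. Then $y-x\ge Dt''/6-2$ and $y\le(t''+1)^2$. Therefore $y\to\infty$ and
\begin{equation}\label{eq:gap}
y^4e^{x-y}\to0 .
\end{equation}

(b) With probability tending to one, $T_s<t'\le z_x$, and then $\bar F_p(z_x)\le2\pi$. Each signal exceeds $z_y\le A-D/3$ with probability at least $\Phi(D/3)$. By Markov's inequality, $\bar F_p(z_y)\ge(1-o_P(1))\pi$. The claim follows from (\ref{eq:gap}).

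(c) Append $n=\lceil e^x\rceil$ blocks with common values $\zeta_1,\ldots,\zeta_n$, and let $N'$ count the exceedances among the appended variables. With probability tending to one, $N'(z_y)=0$ and $N(z_y)\ge s$. By Markov's inequality and (\ref{eq:ratio}), with probability at least $1-2/y$ we also have
\[
N'(z_i)\le y^2nse^{-i},\qquad N(z_y)\le y^2e^{i+1-y}N(z_{i+1}),\qquad i=0,\ldots,y-1 .
\]
On these events, monotonicity of the counts gives $\sup_{t\ge0}N'(t)/N(t)\le y^4ne^{1-y}$, which tends to zero by (\ref{eq:gap}). The case $t=0$ shows that $ns=o(p)$.

Shifting a uniformly chosen block gives the likelihood ratio $n^{-1}\sum_ie^{A\zeta_i-A^2/2}$. Keep only the terms with $\zeta_i\le t'$. Under the null, the resulting sum has mean $\Phi(D/3)\to1$ and variance at most $e^{At'-A^2/2}/n\le e^{-D^2/18}$. The discarded part has mean $\bar\Phi(D/3)\to0$. So the likelihood ratio tends to one in $L^1$, which is the claim about total variation.

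\begin{thebibliography}{99}

\bibitem[Aizenman et al.(1987)]{ALR} Aizenman, M., J. L. Lebowitz, and D. Ruelle (1987). Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112, 3--20.

\bibitem[Azriel and Schwartzman(2015)]{AS} Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.

\bibitem[Bai and Jeng(2025)]{BJ} Bai, J. and X. J. Jeng (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

\bibitem[Chatterjee(2014)]{Chatterjee} Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

\bibitem[Delattre and Roquain(2016)]{DR} Delattre, S. and E. Roquain (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.

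\bibitem[Ding et al.(2015)]{DEZ} Ding, J., R. Eldan, and A. Zhai (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 3468--3493.

\bibitem[Efron(2007)]{Efron} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

\bibitem[Eldan(2020)]{Eldan} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 737--755.

\bibitem[Ellis et al.(2018)]{EPG} Ellis, J. L., J. Pecanka, and J. Goeman (2018). Gaining power in multiple testing of interval hypotheses via conditionalization. arXiv:1801.00141.

\bibitem[F\"ollmer(1985)]{Follmer} F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, 156--163. Springer.

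\bibitem[Gebelein(1941)]{Gebelein} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.

\bibitem[Jeng(2021)]{Jeng} Jeng, X. J. (2021). Estimating the proportion of signal variables under arbitrary covariance dependence. arXiv:2102.09053.

\bibitem[Kozbur(2021)]{Kozbur} Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766.

\bibitem[Lehec(2013)]{Lehec} Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 885--899.

\bibitem[Meinshausen and Rice(2006)]{MR06} Meinshausen, N. and J. Rice (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.

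\bibitem[Panchenko(2007)]{Panchenko} Panchenko, D. (2007). A note on Talagrand's positivity principle. \emph{Electron. Commun. Probab.} 12, 401--410.

\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem[\v{S}id\'ak(1967)]{Sidak} \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem[Talagrand(2003)]{Talagrand} Talagrand, M. (2003). \emph{Spin Glasses: A Challenge for Mathematicians}. Springer.

\bibitem[Wei(2026)]{Wei} Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\end{thebibliography}

\end{document}
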